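# Community Detectability Is Undecidable in Block Models with Hidden Markov Node Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of node attributes on community detection is usually expressed by an explicit detectability condition. We prove that no decidable condition exists when the attributes are words emitted by finite hidden Markov models (HMMs). Our first model is a sparse block model with bounded expected degrees and three communities. Two of them share a category containing at least half of the nodes, and attributes depend only on the category. The attributes affect detectability on an explicit interval of signal strengths. For all rational graph parameters in the interior of this interval, we convert any Turing machine into two rational HMMs. The two communities are detectable in polynomial time if the machine halts, and by no estimator otherwise. These instances lie at or just above the detectability limit. Our second model has two communities and an unbounded node popularity, given by a ratio of HMM probabilities. Its limit always lies in $[0,1]$, and no algorithm approximates it within any fixed error below $1/2$.

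## 1 Introduction

The nodes of a real network often carry data of their own, such as the text of an article or the description of a product. When links are scarce, the graph alone may not reveal its communities [2], [3], and these attributes can make the difference. Frequently they indicate only a coarse category, which contains several communities.

Ren, Shao, Bishop and Zheng [1] call the communities inside one category *brothers*, and ask when brothers can be told apart. For exactly observed categories they derive a closed-form condition from the stability of belief propagation (BP). They then use it to choose how node popularity should depend on the attributes. Since their aim is to handle attributes of any distribution, their approach raises a general question:

*Given a finite description of the graph model and of the attributes, can one determine whether the brothers are detectable?*

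In this paper we show that the answer is no, already for a standard finite model of text. The main contributions are as follows.

1. We prove an exact detectability condition for a three-community model with node popularity (Theorem 1). Its impossibility half assumes that the posterior probability of the brothers' category, given an attribute, is either $0$ or at least $1/2$.
2. For constant popularity, HMM attributes and a brothers' category containing at least half of the nodes, we classify all rational graph parameters (Theorem 2). Apart from one boundary value, either the attributes have no effect on detectability, or detectability is undecidable. This holds for efficient and unrestricted estimators alike.
3. For two communities whose popularity is an unbounded ratio of HMM probabilities, we show that the detectability limit cannot be approximated better than by a constant guess (Theorem 3).

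The instances in the second result are exactly critical or barely supercritical. The third removes this tuning of the graph parameters, at the price of heavy-tailed degrees. We do not settle the case of finitely many attribute values and independent edges.

## 2 Related Work

The detectability limit of the sparse stochastic block model was predicted in [2] and proved for two communities in [3]–[5]. Gulikers, Lelarge and Massoulié [6] treated degree-corrected models. The effect of revealed labels and metadata was studied in [7], [8]. For Gaussian attributes, explicit limits are established in [9]–[11], and an explicit limit is predicted in [12] for labels generated from the attributes. Liu, Mohanty and Raghavendra [13] note that the computability of a BP stability threshold is not obvious. For finitely many node types and a trivial fixed point, they reduce it to the spectral radius of a finite matrix.

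Theorem 1 belongs to this line and serves here as a tool. Its two-community case is in [6], under stronger assumptions on popularity. Its proof uses the tree comparison of [3], a second-moment recursion in the spirit of [14], and self-avoiding walks with color coding as in [15], [16].

A second line concerns undecidability. Reductions from Post's correspondence problem [17] to probabilistic automata are classical [18]. The closest result to ours is Kiefer's theorem [19] that the total variation distance between two HMMs cannot be compared algorithmically with a rational number. Boundedness of their likelihood ratio is also undecidable [20]. In quantum lattice systems, the spectral gap is undecidable [21] and phase diagrams are uncomputable [22].

The quantities in [19], [20] involve an absolute value or a supremum, which can register a single exceptional word. Detectability is instead governed by a mean squared posterior probability, a smooth average to which every word contributes. Our main step is to make the contributions of all non-solutions cancel exactly. To our knowledge, no undecidability result for community detectability was previously known.

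## 3 The Model

*Notations:* The network has nodes $1,\dots,n$, a graph $G$ with adjacency entries $a_{ij}$, and attributes $X=(x_1,\dots,x_n)$ in a countable set. The set of finite words over an alphabet $\Sigma$ is $\Sigma^*$, and $\mathrm i=\sqrt{-1}$.

| Symbol | Description |
|---|---|
| $z_i\in\{+1,-1,0\}$ | community of node $i$; the brothers are $\pm1$ |
| $\nu$ | fraction of nodes in the brothers' category |
| $c,\ \lambda$ | average degree and contrast between the brothers |
| $P_1,\ P_0$ | attribute laws inside and outside that category |
| $g(x),\ p(x)$ | popularity and posterior probability of that category |

### 3.1 Model Description

Fix $c>0$, $\lambda\in(0,1)$ and $\nu\in(0,1]$. The pairs $(z_i,x_i)$ are independent. The label $z_i$ equals $+1,-1,0$ with probabilities $\nu/2,\nu/2,1-\nu$. The attribute has law $P_1$ if $z_i\ne0$ and law $P_0$ otherwise. Thus it never favors one brother over the other.

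Let $g\ge0$ satisfy $\mathbb E g(x)=1$, and write $g_i=g(x_i)$. Given the labels and attributes, edges are independent, with
$$\Pr(a_{ij}=1)=\min\Big\{1,\ \frac{c\,g_ig_j(1+\lambda z_iz_j)}{n}\Big\}.\tag{1}$$
As in [1], a popularity term multiplies a block term. Define
$$p(x)=\frac{\nu P_1(x)}{\nu P_1(x)+(1-\nu)P_0(x)},\qquad \kappa=\mathbb E\big[g(x)^2p(x)^2\big]\in[0,\infty].\tag{2}$$

An estimator maps $(G,X)$ to $\hat z\in[-1,1]^n$. It may be randomized and may depend on the model. Its *overlap* is $\mathbb E\,|n^{-1}\sum_i\hat z_iz_i|$. The brothers are *undetectable* if the overlap of every estimator tends to $0$, and *detectable* otherwise. They are *efficiently detectable* if some polynomial-time estimator has overlap bounded away from $0$ for large $n$. The polynomial and the bound may depend on the model.

### 3.2 Model Parameters

Call a function $f$ on $\Sigma^*$ *finite-state* if
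$$f(a_1\cdots a_k)=\alpha M_{a_1}\cdots M_{a_k}\beta,$$
where the row vector $\alpha$, the square matrices $M_a$ and the column vector $\beta$ have nonnegative rational entries. The dimension is the number of states. Such a representation is an *HMM* if $\alpha\mathbf 1=1$, $\sum_aM_a\mathbf 1+\beta=\mathbf 1$ and $\sum_xf(x)=1$. It then describes a finite chain that emits one letter per step and stops almost surely.

**Lemma 1.** *Finite-state functions are closed under pointwise products and nonnegative rational combinations. If $f$ is finite-state and $0<\sum_xf(x)<\infty$, then this sum is rational, and the normalized function is an HMM with no more states. All these constructions are computable.*

*Proof.* Kronecker products and direct sums give the closure properties. For the second claim, delete the states that lie on no positive-weight path from $\alpha$ to $\beta$, and put $M=\sum_aM_a$. Each entry of $\sum_kM^k$ is at most a constant times $\sum_xf(x)$, and so is finite. Hence $h=(I-M)^{-1}\beta$ is positive and rational, and $\sum_xf(x)=\alpha h$. The required HMM has entries $\alpha_ih_i/(\alpha h)$, $M_a(i,j)h_j/h_i$ and $\beta_i/h_i$. ∎

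## 4 BP and Detectability

### 4.1 BP Inference on the Limiting Tree

The neighborhood of a node converges to the following branching process. A node with mark $(z,x)$ has $\mathrm{Poisson}(cg(x))$ children. Their marks are independent, with law $g(x')(1+\lambda zz')\Pr(z',x')$. This is a probability law because $\mathbb Eg=1$ and $\mathbb E[z'\mid x']=0$.

Let $\mu_k$ be the posterior mean of the root label, given the tree and attributes to depth $k$ and the labels at depth $k$. Put
$$y_k=c\lambda^2\,\mathbb E[g(x)\mu_k^2],$$
where $x$ is the root attribute.

Fix $x$, and let $\mathbb E_0$ denote expectation when the root label is $0$. Under $\mathbb E_0$, the subtrees of the children are independent copies of the tree with its root law reweighted by $g$. Child $j$ sends the message $\psi_j=\lambda\mu_k^{(j)}$. If the root has label $z$, the data in this subtree have likelihood ratio $1+z\psi_j$ relative to label $0$. Write $p=p(x)$ and
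$$L_\pm=\prod_j(1\pm\psi_j),\qquad S=\frac{L_++L_-}{2},\qquad D=\frac{L_+-L_-}{2}.$$
Bayes' rule gives the BP equation $\mu_{k+1}=pD/(1-p+pS)$. Its denominator is the density of the data relative to $\mathbb E_0$. Therefore
$$\mathbb E[\mu_{k+1}^2\mid x]=p^2\,\mathbb E_0\frac{D^2}{1-p+pS}.\tag{3}$$

**Lemma 2.** *If $p(x)\in\{0\}\cup[1/2,1]$ almost surely and $c\lambda^2\kappa\le1$, then $\mathbb E\mu_k^2\to0$.*

*Proof.* Under $\mathbb E_0$ the messages form a Poisson process, with symmetric law and $\mathbb E_0\sum_j\psi_j^2=t:=g(x)y_k$. Thus $\mathbb E_0L_\pm^2=e^t$ and $\mathbb E_0L_+L_-=e^{-t}$, which gives $\mathbb E_0D^2=\sinh t$.

Next, $D^2/S=S-L_+L_-/S$. Given the magnitudes $|\psi_j|$, the product $L_+L_-$ is fixed and $S$ has mean $1$. By Jensen's inequality,
$$\mathbb E_0[D^2/S]\le1-e^{-t}.$$
For $p\ge1/2$, the quantity $1/(1-p+pS)$ is at most $2/S$. By convexity it is also at most $1-p+p/S$. Since $\sinh t\ge1-e^{-t}$, equation (3) yields
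$$\mathbb E[\mu_{k+1}^2\mid x]\le p^2\varphi(t),\qquad \varphi(t)=\min\Big\{2(1-e^{-t}),\ \frac{1-e^{-t}+\sinh t}{2}\Big\}.\tag{4}$$
This also holds when $p=0$.

We claim that $\varphi(t)<t$ for $t>0$. For $t\ge1.6$, this follows from concavity and $2(1-e^{-1.6})<1.597$. For smaller $t$, consider $1-e^{-t}+\sinh t-2t$. It vanishes at $0$ together with its derivative, and its second derivative increases from $-1$. So it first decreases and then increases. Its value at $1.6$ is below $-0.02$, which proves the claim.

Now $y_{k+1}\le\Phi(y_k)$, where $\Phi(y)=c\lambda^2\mathbb E[gp^2\varphi(gy)]$. The function $\Phi$ is continuous by dominated convergence. The claim and $c\lambda^2\kappa\le1$ give $\Phi(y)<y$ for $y>0$. Hence $y_k\to0$, and $\mathbb E\mu_{k+1}^2\le y_k$ by (4). ∎

### 4.2 Detectability Condition

**Theorem 1.** *In model (1) the following hold.*

*(a) If $c\lambda^2\kappa\le1$ and $p(x)\in\{0\}\cup[1/2,1]$ almost surely, the brothers are undetectable.*

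*(b) If $c\lambda^2\kappa>1$, with $\kappa=\infty$ allowed, and $c,\lambda,\nu$ and the values of $P_0,P_1,g$ are rational, the brothers are efficiently detectable.*

The proof is in the Appendix. It is essential below that part (a) includes equality.

## 5 Undecidability of the Detectability Condition

### 5.1 An Exact Test for Equality

The following identity lets a sum of smooth terms recognize whether an integer is zero.

**Lemma 3.** *For $\Lambda>0$ and $\Delta\in\mathbb Z$,*
$$\sum_{N\in\{1/2,\,3/2,\,\dots\}}\operatorname{Re}\frac1{(N+\mathrm i\Lambda)^2-\Delta^2}=\frac{\pi^2}{2\cosh^2(\pi\Lambda)}\,\mathbf 1\{\Delta=0\}.$$

*Proof.* Replacing $N$ by $-N$ conjugates the fraction. So the left side is half the sum of the fraction over $\mathbb Z+1/2$. If $\Delta\ne0$, the fraction equals
$$\frac1{2\Delta}\Big(\frac1{N-\Delta+\mathrm i\Lambda}-\frac1{N+\Delta+\mathrm i\Lambda}\Big),$$
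and the sum telescopes to $0$. If $\Delta=0$, apply $\sum_{k\in\mathbb Z}(k+w)^{-2}=\pi^2/\sin^2(\pi w)$ with $w=1/2+\mathrm i\Lambda$. ∎

We next turn this sum into the expectation of a bounded function. For $\mathbf v=(s,\theta,\xi,\eta,\eta')\in[0,1]^5$, define
$$\zeta=1+\xi-s+\frac{s\theta}2,\qquad A=\zeta^2-s^2-s^2(\eta-\eta')^2,\qquad B=A^2+4s^2\zeta^2,$$
$$R(\mathbf v)=\frac AB=\operatorname{Re}\frac1{(\zeta+\mathrm is)^2-s^2(\eta-\eta')^2}.\tag{5}$$
The polynomial $B$ is strictly positive on the closed cube. Indeed, if $s=0$ then $A\ge1$. If $s>0$, then either $\zeta\ne0$ or $A<0$.

An instance of Post's correspondence problem consists of pairs $(u_a,u'_a)$, $a=1,\dots,J$, of words over $\{1,2\}$. A *solution* is a nonempty sequence $a_1,\dots,a_m$ with $u_{a_1}\cdots u_{a_m}=u'_{a_1}\cdots u'_{a_m}$. From a Turing machine one can compute an instance that has a solution exactly when the machine halts on empty input [17], [23].

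**Lemma 4.** *From an instance of Post's problem one can compute an alphabet $\Sigma$, a three-state HMM $T$ and a map $\mathbf v:\Sigma^*\to[0,1]^5$ such that:*

*(a) each coordinate $v_r$ and each $1-v_r$ is finite-state, with eleven states;*

*(b) $\mathbb E_T R:=\sum_xT(x)R(\mathbf v(x))$ is positive if the instance has a solution, and zero otherwise.*

*Proof.* Let $[u]$ be the value of $u$ in base $3$. This map is injective because the digits are nonzero. Choose an integer $b$ with $b\ge2\cdot3^{|u|}$ for every word $u$ of the instance.

The alphabet consists of the pairs $(a,d)$, with $1\le a\le J$ and $0\le d<b$, and of two bits $e\in\{0,1\}$. Start from $\mathbf v=(1,1,0,0,0)$. On reading $(a,d)$, make the simultaneous updates
$$\theta\leftarrow\frac\theta b,\quad \xi\leftarrow\frac{\xi+d}b,\quad \eta\leftarrow\frac{3^{|u_a|}\eta+[u_a]\theta}b,\quad \eta'\leftarrow\frac{3^{|u'_a|}\eta'+[u'_a]\theta}b.$$
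On reading $e$, update $s\leftarrow s/2$ and $\xi\leftarrow(\xi+e)/2$.

Each new coordinate is an affine function of the old ones. Its coefficients, including the constant term, are nonnegative and sum to at most $1$. Hence the vector $(\mathbf v,\mathbf 1-\mathbf v,1)$ evolves by nonnegative rational matrices. This proves (a).

Under $T$, a word consists of $m\ge1$ independent uniform pairs followed by $j\ge0$ independent uniform bits. The lengths $(m,j)$ have probability $2^{-m}2^{-j-1}$. A start state and one state for each phase suffice.

Fix $a_1,\dots,a_m$, and set
$$\Lambda=b^m,\qquad \Delta=[u_{a_1}\cdots u_{a_m}]-[u'_{a_1}\cdots u'_{a_m}].$$
At the end of the word, $\theta=1/\Lambda$, $s=2^{-j}$ and $\eta-\eta'=\Delta/\Lambda$. For each $j$, as the digits and bits vary, $2^j\Lambda\xi$ takes every integer value in $[0,2^j\Lambda)$ once. As $j$ also varies,
$$N=2^j\Lambda(1+\xi)-\Lambda+\tfrac12$$
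therefore takes every value in $\{1/2,3/2,\dots\}$ once. Moreover, $\zeta+\mathrm is=(s/\Lambda)(N+\mathrm i\Lambda)$ and $T(x)=(2J)^{-m}s^2/(2\Lambda)$. The factor $s^2$ cancels against (5), leaving
$$T(x)R(\mathbf v(x))=\frac{\Lambda}{2(2J)^m}\operatorname{Re}\frac1{(N+\mathrm i\Lambda)^2-\Delta^2}.$$
Since $R$ is bounded, we may sum in any order. Lemma 3 gives
$$\mathbb E_TR=\sum_{\text{solutions }a_1,\dots,a_m}\frac{\pi^2b^m}{4(2J)^m\cosh^2(\pi b^m)},\tag{6}$$
which proves (b). ∎

### 5.2 Brother Communities with Constant Popularity

Let $g\equiv1$. Then $\kappa=\mathbb Ep^2$ lies between $\nu^2$, for useless attributes, and $\nu$, for attributes that reveal the category.

**Theorem 2.** *Let $g\equiv1$, and fix rational $\nu\in[1/2,1)$, $c>0$ and $\lambda\in(0,1)$. Let the attribute laws $P_0,P_1$ be HMMs.*

*(a) If $c\lambda^2\le1/\nu$, the brothers are always undetectable.*

*(b) If $c\lambda^2>1/\nu^2$, they are always efficiently detectable.*

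*(c) If $c\lambda^2=1/\nu^2$, they are efficiently detectable when $P_0\ne P_1$ and undetectable otherwise. This condition is decidable.*

*(d) If $1/\nu<c\lambda^2<1/\nu^2$, detectability is undecidable. From any Turing machine one can compute $P_0,P_1$ such that the brothers are efficiently detectable if the machine halts, and undetectable if it does not. One may require either that the alphabet be binary or that the number of states be at most an absolute constant.*

*Proof.* For (a), reveal all categories, which can only help. Then $p\in\{0,1\}$ and $\kappa=\nu$, so Theorem 1(a) applies. Parts (b) and (c) follow from Theorem 1, since $\kappa\ge\nu^2$ with equality exactly when $P_0=P_1$, in which case $p\equiv\nu$. Equality of HMM laws is decidable [24]. We prove (d) in three steps.

*Step 1: Two fixed polynomials.* Choose rational numbers $K>\max|R|$ and $0<\gamma\le\frac12\min B$, with the extrema taken over the cube. Put
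$$H=A+KB,\qquad f_1=H(B-\gamma),\qquad f_0=\gamma H.$$
These polynomials are strictly positive on the cube and do not depend on the machine. They satisfy
$$\frac{f_1}{f_0+f_1}=1-\frac\gamma B\ge\frac12,\qquad \frac{f_1^2}{f_0+f_1}=f_1-f_0+\gamma^2(K+R).\tag{7}$$

We use Bernstein's positivity theorem; see [25]. A rational polynomial that is strictly positive on $[0,1]^5$ is a nonnegative rational combination of products of the factors $v_r$ and $1-v_r$. Indeed, its coefficients in the tensor Bernstein basis of degree $d$ are rational and lie within $O(1/d)$ of its values at the grid points.

Take $T$ and $\mathbf v$ from Lemma 4. By Lemma 1, the functions $T(x)f_0(\mathbf v(x))$ and $T(x)f_1(\mathbf v(x))$ are finite-state, with a bounded number of states. Their sums $n_0$ and $n_1$ are computable rationals.

*Step 2: The attribute laws.* For a rational $\delta>0$ and $x\in\Sigma^*$, set
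$$\Pr(z\ne0,x)=\delta T(x)f_1(\mathbf v(x)),\qquad \Pr(z=0,x)=\delta T(x)f_0(\mathbf v(x)).$$
Add three new one-letter words, with posterior values $p=0,\nu,1$ and probabilities $r_0,r_\nu,r_1$. Put $\kappa_0=1/(c\lambda^2)\in(\nu^2,\nu)$, and determine these probabilities from the nonsingular linear system
$$\delta\big(n_0+n_1,\ n_1,\ n_1-n_0+\gamma^2K\big)+\sum_{p\in\{0,\nu,1\}}r_p\,(1,p,p^2)=(1,\nu,\kappa_0).\tag{8}$$
At $\delta=0$ its solution is
$$r_\nu=\frac{\nu-\kappa_0}{\nu-\nu^2}\in(0,1),\qquad r_1=\nu(1-r_\nu),\qquad r_0=(1-\nu)(1-r_\nu).$$
Repeated halving therefore finds a $\delta>0$ for which all three are positive.

The first two coordinates of (8) say that we have a probability law with $\Pr(z\ne0)=\nu$. By Lemma 1, the conditional laws $P_0,P_1$ are HMMs with a bounded number of states.

*Step 3: Detectability.* By (7), every attribute has $p\in\{0\}\cup[1/2,1]$. By (7) and the third coordinate of (8),
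$$\kappa=\kappa_0+\delta\gamma^2\,\mathbb E_TR.\tag{9}$$
So $c\lambda^2\kappa>1$ if the machine halts, and $c\lambda^2\kappa=1$ otherwise. Theorem 1 gives the stated alternative. A fixed-length binary code for the letters adds states but leaves the law of $p$ unchanged. ∎

**Remark 1.** If $g$ has a known bound, $\kappa$ can be computed to any accuracy by enumerating words. Under the hypotheses of Theorem 1, all noncritical instances can then be decided. Exact criticality is thus unavoidable in this reduction.

### 5.3 Unbounded Node Popularity

Now take two communities, so that $\nu=1$ and $p\equiv1$. Specify two HMMs: the attribute law $P$ of a random node, and the limiting attribute law $Q$ at an end of a random edge. We require $Q$ to vanish wherever $P$ does. The popularity is $g=Q/P$. By Theorem 1, for rational $c$ and $\lambda$, the communities are detectable exactly when
$$c\lambda^2>\tau(P,Q):=\Big(\sum_x\frac{Q(x)^2}{P(x)}\Big)^{-1}\in[0,1],$$
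and they are then efficiently detectable.

**Theorem 3.** *From a Turing machine and a rational $\epsilon\in(0,1)$ one can compute such HMMs $P,Q$, over a binary alphabet, with $\tau(P,Q)=0$ if the machine halts and $\tau(P,Q)>1-\epsilon$ otherwise. Hence no algorithm approximates $\tau$ within a fixed additive error smaller than $1/2$.*

*Proof.* Apply the construction of Theorem 2(d) with $\nu=2/3$ and $c\lambda^2=2$. It gives $P_0,P_1$ with $2\kappa>1$ if the machine halts and $2\kappa=1$ otherwise. For $\bar P=(2P_1+P_0)/3$, equation (2) gives $\sum_xP_1(x)^2/\bar P(x)=9\kappa/4$.

Put $\rho=8/9$. We define two laws on sequences of $k\ge0$ words, each word followed by a new separator letter.

- Under $Q'$, the number $k$ has probability $(1-\rho)\rho^k$, and the words are independent with law $P_1$.
- Under $P'$, it has probability $(k+1)^2\rho^k(1-\rho)^3/(1+\rho)$, and the words are independent with law $\bar P$.

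Restarting an HMM at each separator gives a finite-state function. The function $k+1$ is finite-state as well, using the matrix $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ at separators and the identity elsewhere. So both laws are HMMs by Lemma 1. Summing over the words gives
$$\sum_x\frac{Q'(x)^2}{P'(x)}=\frac{1+\rho}{1-\rho}\sum_{k\ge0}\frac{(9\rho\kappa/4)^k}{(k+1)^2}=17\sum_{k\ge0}\frac{(2\kappa)^k}{(k+1)^2}.$$
This is infinite if the machine halts. Otherwise it equals $17\pi^2/6<28$.

Let $P$ and $Q$ follow $P'$ and $Q'$, respectively, with probability $\epsilon/27$, and otherwise emit one common new letter. Then $\sum_xQ^2/P$ is infinite in the first case and less than $1+\epsilon$ in the second. Binary coding preserves this sum. An approximation with error $e<1/2$ would separate the two cases for $\epsilon<1-2e$. ∎

**Remark 2.** Equivalently, no algorithm can distinguish pairs of HMMs whose $\chi^2$-divergence is below $\epsilon$ from pairs whose divergence is infinite.

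## 6 A Case Study in Model Selection

Consider three equally likely communities, with $g\equiv1$, $c=8$ and $\lambda=1/2$. In the order $(+1,-1,0)$, the edge probabilities are
$$\frac1n\begin{pmatrix}12&4&8\\4&12&8\\8&8&8\end{pmatrix}.$$
Here $c\lambda^2=2$ lies in $(3/2,9/4)$. The brothers are undetectable without attributes and efficiently detectable when the category is known. With HMM attributes, detectability in this one graph model is undecidable. We note two consequences.

**Corollary 1.** *For three equally likely communities in model (1) with $g\equiv1$, no algorithm decides whether given HMM attributes have a strictly lower detectability limit than the attribute that reveals the category with probability $1/4$ and is blank otherwise.*

*Proof.* The latter attribute has $p\in\{0,2/3,1\}$ and $\kappa=\frac14\cdot\frac23+\frac34\cdot\frac49=\frac12$. By Theorem 1, its limit for $c\lambda^2$ is $2$. By (9), the constructed attributes have a smaller limit exactly when the machine halts. ∎

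**Corollary 2.** *If ZFC is consistent, there is an explicitly constructible pair of binary HMMs for which the brothers in the above graph model are undetectable, but ZFC does not prove this.*

*Proof.* Apply Theorem 2(d) to a machine that searches for a contradiction in ZFC. That theorem is provable in ZFC, so a proof of undetectability would yield a proof of consistency. Gödel's second incompleteness theorem excludes this. ∎

## 7 Conclusion

We have shown that the question of Ren et al. about brother communities has no general algorithmic answer for HMM attributes. In our bounded-degree family, an exact condition can be written down but cannot be decided. With unbounded popularity, even its approximate evaluation is impossible. An exact rule for selecting models by detectability must therefore restrict the attribute family, and an approximate rule must control the tail of the popularity.

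It remains open whether detectability is decidable for general block models with independent edges, finitely many communities and finitely many attribute values.

## Appendix

*Proof of Theorem 1(a).* Fix $k$, and let $U$ be the set of nodes at distance less than $k$ from node $1$. Let $\mathcal F$ be generated by $G$, $X$ and all labels outside $U$. Since $\mathbb Eg=1$, almost surely
$$\frac1n\sum_jg_j\to1,\qquad \frac1n\sum_jg_jz_j\to0,\qquad \frac1n\max_jg_j\to0.\tag{10}$$

In a breadth-first exploration, the numbers of new neighbors with each mark converge to independent Poisson variables, and their total mean converges as well. Thus the marked neighborhood of depth $k$ converges in total variation to the tree of Section 4.1. This is the standard local limit of an inhomogeneous random graph [26, Ch. 3]. In particular, the size of the neighborhood and the popularities within it are bounded in probability.

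With probability tending to $1$, the minimum in (1) is inactive for all pairs meeting $U$, whatever the labels. The conditional law of $z_U$ given $\mathcal F$ is then proportional to
$$\prod_{i\in U}\Pr(z_i\mid x_i)\prod_{\substack{ij\text{ meeting }U\\a_{ij}=1}}(1+\lambda z_iz_j)\prod_{\substack{ij\text{ meeting }U\\a_{ij}=0}}\Big(1-\frac{cg_ig_j(1+\lambda z_iz_j)}n\Big).$$
By (10), the last product is $(1+o(1))\exp(-c\sum_{i\in U}g_i)$ in probability, uniformly in $z_U$. The first two products give the tree posterior. Hence $\mathbb E[\mathbb E(z_1\mid\mathcal F)^2]\to\mathbb E\mu_k^2$.

By exchangeability, $\Pr(2\in U)\to0$. Outside this event, $\mathcal F$ determines $z_2$. Jensen's inequality gives
$$\limsup_n\mathbb E\big[\mathbb E(z_1z_2\mid G,X)^2\big]\le\mathbb E\mu_k^2.$$
Letting $k\to\infty$, Lemma 2 shows that the left side is $0$. Every estimator therefore satisfies
$$\mathbb E\Big(\frac1n\sum_i\hat z_iz_i\Big)^2\le\frac1n+\mathbb E\big|\mathbb E(z_1z_2\mid G,X)\big|\to0.\qquad∎$$

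*Proof of Theorem 1(b).* Choose a finite set $F$ of attributes such that $\kappa_F=\mathbb E[g^2p^2\mathbf 1_F]$ satisfies $c\lambda^2\kappa_F>1$. Put
$$w_i=p(x_i)\mathbf 1_F(x_i),\quad \sigma=c\lambda\kappa_F,\quad \varrho=\frac1{c\lambda^2\kappa_F}<1,\quad \ell=\Big\lceil\frac{\log n}{\log(1/\varrho)}\Big\rceil.$$
Below, $C$ denotes constants depending only on the model and $F$.

Let $q_{ij}=cg_ig_j/n$. For a self-avoiding path $\Gamma$ of length $\ell$ from $1$ to $v$ in the complete graph, define
$$W_\Gamma=\prod_{i\in\Gamma}w_i\prod_{ij\in\Gamma}(a_{ij}-q_{ij}),\qquad Y_v=\sum_\Gamma W_\Gamma.$$
Only nodes with attributes in $F$ contribute, so $q_{ij}=O(1/n)$ and the minimum in (1) is inactive for large $n$. Given the labels and attributes, the first two moments of $a_{ij}-q_{ij}$ are
$$\lambda q_{ij}z_iz_j\qquad\text{and}\qquad q_{ij}\big[(1-q_{ij})+\lambda(1-2q_{ij})z_iz_j\big].\tag{11}$$

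*First moment.* Each interior node contributes $\mathbb E[wg^2z^2]=\kappa_F$, and there are $(1+o(1))n^{\ell-1}$ paths. Therefore
$$\mathbb E[z_1z_vY_v]=(1+o(1))\frac{(\mathbb E[wgp])^2}{\kappa_F}\cdot\frac{\sigma^\ell}n,\tag{12}$$
where $\mathbb E[wgp]>0$.

*Second moment.* Suppose the common nodes and edges of $\Gamma$ and $\Gamma'$ form $r$ components with $e$ edges in total. Each component is a path or a single node. The union has $2\ell-e$ edges, and $2\ell-e-r$ nodes other than $1$ and $v$.

Expand $\mathbb E[W_\Gamma W_{\Gamma'}]$ using (11). For large $n$ all terms are nonnegative, because odd powers of a label have conditional mean zero given its attribute. For the same reason, at most two terms survive along each shared component: either every edge takes the constant term in (11), or none does.

A node lying on only one path contributes $\kappa_F$. An interior node of a shared component contributes at most $\mathbb E[w^2g^2]=\kappa_F$. The remaining nodes, at most $2r$ in number, contribute bounded factors. Hence
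$$0\le\mathbb E[W_\Gamma W_{\Gamma'}]\le C^r n^{-(2\ell-e)}\sigma^{2\ell}\varrho^{\,e}.$$
Group the pairs by their *pattern*, which records the positions at which the two paths coincide. Each pattern contributes at most $C^rn^{-r}\sigma^{2\ell}\varrho^{\,e}$. There are three cases.

- If $r=1$, the paths are equal, and $\varrho^{\,e}=\varrho^\ell\le1/n$.
- If $r=2$, the pattern is determined by the lengths of a common initial and a common final segment. The sum of $\varrho^{\,e}$ is at most $(1-\varrho)^{-2}$.
- If $r\ge3$, there are at most $(2(\ell+1)^3)^r$ patterns, since each component is specified by two positions, a length and an orientation. Together they contribute $o(n^{-2}\sigma^{2\ell})$.

It follows that
$$\mathbb EY_v^2\le Cn^{-2}\sigma^{2\ell}.\tag{13}$$

*Computation.* Color the nodes independently and uniformly with $\ell+1$ colors. A given path receives distinct colors with probability $\omega=(\ell+1)!/(\ell+1)^{\ell+1}\ge e^{-\ell-1}$. The sum of $W_\Gamma$ over such paths is computed by dynamic programming over color subsets, in time $2^\ell n^{O(1)}$.

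Dividing this sum by $\omega$ gives an unbiased estimate of $Y_v$. Its second moment is at most $\omega^{-1}\mathbb EY_v^2$, since all the pair expectations are nonnegative. The average over $\lceil1/\omega\rceil$ independent colorings is thus computable in polynomial time and has second moment at most $2\mathbb EY_v^2$.

*Rounding.* Divide this average by the explicit rational number $\mathbb E[z_1z_vY_v]$, and call the result $\tilde Y_v$. By (12) and (13), $\mathbb E[z_1z_v\tilde Y_v]=1$ and $\mathbb E\tilde Y_v^2\le C_1$ for an integer constant $C_1$.

Set $\hat z_1=0$. For $v\ne1$, let $\hat z_v$ be $\tilde Y_v/(2C_1)$ clipped to $[-1,1]$. Since $|\tilde Y_v-2C_1\hat z_v|\le\tilde Y_v^2/(2C_1)$, we obtain $\mathbb E[z_1z_v\hat z_v]\ge1/(4C_1)$. The overlap is therefore at least $(1-1/n)/(4C_1)$. ∎
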